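# On the Limits of Local Formulas for the Consensus Value in Directed Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equal-neighbor consensus over i.i.d. directed random graphs with independent links. Preciado, Tahbaz-Salehi and Jadbabaie showed that, if the probability of a link depends only on its receiver, the mean consensus value has a local formula in the degrees and probabilities of the nodes. We determine how far this extends to symmetric link probabilities. For $n$ nodes, degrees at least $d$, and probabilities in $[p,(1+\epsilon)p]$ with $\epsilon\le1$, the answer is governed by $\Lambda=\epsilon n/(d+1/p)^2$. If $n\ge d+1/p$, a local formula gives the expected weight of every node within a factor $e^{O(\Lambda)}$. For $n$ in an arithmetic progression of step $O(d+1/p)$, we construct two networks with the same node data, initial conditions and eigenvalues whose mean consensus values differ by a factor $e^{\Omega(\Lambda)}$. For fixed $p$ and $\epsilon>0$, local formulas therefore break down at degrees of order $\sqrt n$. For the same values of $n$, we find the order of the worst-case variance when $p$ is bounded away from 1, and show that the worst-case convergence time is $e^{\Theta(\Lambda)}$ up to a factor polynomial in $n$ and $1/p$. Finally, among rules that weight messages only by how many arrive, only the geometric ones have an exact local formula, and all have exponential worst-case convergence time.

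## I. Introduction

Repeated averaging with one's neighbors is a basic model of opinion formation [1] and a basic tool of distributed control [2]. If the links are redrawn independently in each time slot, the agents still agree under mild connectivity conditions [3]. The agreed value is then random. Its mean and variance can be expressed through dominant eigenvectors of the first two moments of the update matrix [4]. These eigenvectors are global objects, and one would like to replace them by quantities that can be read off at the nodes.

Preciado, Tahbaz-Salehi and Jadbabaie [5] took this step for the equal-neighbor rule. They introduce a model with a separate probability for each directed link, and analyze the case in which that probability depends only on the receiver. There, the mean is an explicit function of the initial conditions and of each node's degree and probability. They also bound the variance in terms of these data and the eigenvalues of the expected update matrix.

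Later work obtained variance bounds that do not involve eigenvalues. Frasca and Hendrickx [6] proved bounds of order $1/n$ for several classes of algorithms whose expected matrix is doubly stochastic, and pointed to the other case as unexplored. Berenbrink *et al.* [7] and Elboim, Peres and Peretz [8] treat asynchronous models, in which the expected weights are explicit or enter the bounds as parameters. Equal-neighbor averaging is also known to be exponentially slow on specially scheduled sequences of undirected graphs. This result of Cao, Spielman and Morse is proved in [9], and [10] contains a related example for random walks. None of these results determines the expected weights when independent links have unequal reliabilities.

In this paper, we study the model of [5] with *symmetric* probabilities: each channel is equally reliable in both directions, but channels may differ. No direction is favored on any edge, so one might expect the formula of [5] to persist approximately. We find the order of the best possible approximation. Suppose that the degrees are at least $d$, the probabilities lie in $[p,(1+\epsilon)p]$ with $\epsilon\le1$, and the initial values lie in $[0,1]$. With $\Lambda=\epsilon n/(d+1/p)^2$, we prove the following.

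| Quantity | Worst case over such networks |
|---|---|
| Error of the best local formula for the mean | $\Theta(\min\{1,\Lambda\})$ |
| Variance, for $p$ bounded away from 1 | $\Theta\big((1+\Lambda)/(n(1+pd))\big)$ |
| Convergence time | between $\frac14e^{c\Lambda}$ and $Cp^{-1}n^6e^{C\Lambda}$ |

The upper bounds hold for all $n\ge d+1/p$. The lower bounds hold for $n$ in an arithmetic progression of step $O(d+1/p)$. The first lower bound holds even if the formula may use all eigenvalues of the expected matrix.

Our lower bounds come from a ring of leaders and followers, adapted from the networks simulated in [5]. The upper bounds require a perturbation estimate for stationary distributions. The entrywise bound of O'Cinneide [11] (see [12] for refinements) loses a factor $n$ in the exponent. Around a reversible chain with comparable edge weights and degrees at least $d$, we reduce this factor to $O(n/d)$ for relative perturbations of size $O(1/d)$.

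Section II describes the model. Section III treats the mean, and Section IV the variance and the convergence time. Section V considers other weighting rules, Section VI gives a numerical example, and Section VII concludes.

## II. Consensus Over Random Graphs With Symmetric Link Probabilities

A *network* is a connected simple graph $G=(V,E)$ on $n\ge2$ nodes, with a probability $p_{ij}=p_{ji}\in(0,1)$ on each edge. We write $j\sim i$ for adjacency, $d_i$ for the degree, and $\mu_i=\sum_{j\sim i}p_{ij}$.

In each time slot, node $i$ hears its neighbor $j$ with probability $p_{ij}$, independently over all ordered pairs and all slots. It then takes the plain average of its own value and the values heard. Thus
$$x(k)=W_k\,x(k-1),$$
where the $W_k$ are i.i.d. stochastic matrices with independent rows, and $x(0)$ is deterministic.

For i.i.d. stochastic matrices with positive diagonals, consensus occurs almost surely if the second largest eigenvalue modulus of $P=\mathbb EW_k$ is less than 1 [3]. Here $P$ is irreducible with positive diagonal, so all coordinates converge to a common value $x^*$. Let $\pi$ be the stationary distribution of $P$. Then $\pi^\top x(k)$ is a bounded martingale with limit $x^*$, and
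$$\mathbb Ex^*=\pi^\top x(0).\tag{1}$$
For receiver-dependent probabilities, the proof of [5, Theorem 1] shows that $\pi_i$ is proportional to $d_i/(1-P_{ii})$.

The *data* of node $i$ is the multiset $\{p_{ij}:j\sim i\}$. It determines $d_i$, $\mu_i$ and $P_{ii}$. A *local formula* is any function of $x(0)$ and the data of all nodes. Two networks on the same node set are *twins* if each node has the same data in both and their matrices $P$ have the same eigenvalues.

Let $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. The *convergence time* $T$ is the least $k$ such that $\mathbb E\operatorname{osc}(x(k))\le\frac12\operatorname{osc}(x(0))$ for every $x(0)$.

Fix an integer $d\ge1$ and reals $p>0$ and $0\le\epsilon\le1$ with $a:=(1+\epsilon)p<1$. Put
$$\ell=d+\frac1p,\qquad K=\lceil\ell\rceil,\qquad \Lambda=\frac{\epsilon n}{\ell^2}.$$
Then $p\ell=1+pd$, $Kp\ge1$ and $3\le K\le3\ell/2$.

For $n\ge\ell$, let $\mathcal N$ be the class of networks with $n$ nodes, all degrees at least $d$, and all probabilities in $[p,a]$. We call $n$ *admissible* if $n=4L(9K+2)$ for an even integer $L\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

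## III. Mean Analysis

### A. Entries of the Expected Matrix

The following lemma is proved in Appendix I.

**Lemma 1.** *For every $j\sim i$,*
$$\mu_i-p_{ij}+1\le \frac{p_{ij}}{P_{ij}}\le\mu_i-p_{ij}+2.\tag{2}$$
*For distinct neighbors $j,l$ of $i$, put $m=\mu_i-p_{ij}-p_{il}$. There is a number $\tau$, depending only on the other probabilities at $i$, such that*
$$\frac{P_{ij}}{P_{il}}=\frac{p_{ij}/(\tau-p_{ij})}{p_{il}/(\tau-p_{il})},\qquad \max\{3,m+1\}\le\tau\le m+3.\tag{3}$$

By (3), a node favors its more reliable links more than proportionally. The preference is weaker at a node that hears many neighbors. Our construction accumulates this difference along a chain.

### B. A Lower Bound for Every Local Formula

Let $n=4L(9K+2)$ be admissible. A *cell* consists of two disjoint cliques and one further edge. One clique contains a *small leader* and its $K$ followers. The other contains a *large leader* and its $8K$ followers. The further edge joins the two leaders. All edges inside a cell have probability $p$.

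Each leader also has exactly one *outer* edge, of probability $a$, which goes to another cell. An *arm* is a chain of $L$ cells with *heights* $H=0,\dots,L-1$, in which the small leader at height $H$ is joined to the large leader at height $H+1$. The network $\mathcal R$ consists of four arms, closed into a ring:

- The small leaders at height $L-1$ are joined between arms 1 and 2, and between arms 3 and 4.
- The large leaders at height $0$ are joined between arms 2 and 3, and between arms 4 and 1.

The network $\mathcal R'$ has the same nodes and cells. Its outer edges are given by the same rules with "small" and "large" exchanged. Both networks belong to $\mathcal N$.

At a leader with $t$ followers, let $R_t$ be the entry of $P$ on its outer edge divided by the entry on any one of its inner edges. Write $\tau_t$ for the corresponding number in (3), where $m=tp$. Then
$$\log R_t=\log\frac ap+\int_p^a\frac{dz}{\tau_t-z}.$$
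For $z\in[p,a]$, we have $\tau_K-z\le Kp+3\le4Kp$ and $\tau_{8K}-z\ge8Kp$. Also $L\ge n/(40K)$. Hence $\Gamma:=R_K/R_{8K}$ satisfies
$$\log\Gamma\ge\frac{\epsilon}{8K},\qquad L\log\Gamma\ge\frac{\epsilon n}{320K^2}\ge\frac{\Lambda}{720}.\tag{4}$$

**Theorem 2.** *Let $n$ be admissible. Then $\mathcal R$ and $\mathcal R'$ are twins. Let $x(0)$ equal 1 on the cells of height at least $L/2$ and 0 elsewhere, so that its average is $1/2$. Then*
$$\mathbb E_{\mathcal R'}x^*=1-\mathbb E_{\mathcal R}x^*=\frac1{1+\Gamma^{L/2}}\le\frac1{1+e^{\Lambda/1440}}.\tag{5}$$
*Consequently, every function of the initial conditions, the node data and the eigenvalues of $P$ differs from $\mathbb Ex^*$ by at least $\frac12\tanh(\Lambda/2880)$ on one of these two networks.*

*Proof.* Each node has the same data in both networks. Map the cell of height $H$ in arm $j$ to the cell of height $L-1-H$ in arm $j+1$ modulo 4, preserving the roles of the nodes. This is an isomorphism from $\mathcal R'$ to $\mathcal R$ that preserves probabilities. The two expected matrices are therefore similar.

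Let $\omega_i=1/P_{ij}$, where $j$ is any neighbor of $i$ in its own cell. This number does not depend on $j$, and depends on $i$ only through its role in the cell. Write $H(i)$ for the height of that cell. We claim that, in $\mathcal R$,
$$\pi_i\propto\omega_i\,\Gamma^{H(i)}.\tag{6}$$
We check detailed balance for the weights on the right.

- An inner edge at height $H$ carries flow $\Gamma^H$ in each direction.
- The outer edge between heights $H$ and $H+1$ carries flows $\Gamma^HR_K$ and $\Gamma^{H+1}R_{8K}$, which are equal.
- Each remaining edge joins two leaders of the same kind and height, so its two flows are equal.

This proves (6). A cell of height $H$ thus has total weight
$$\Pi_H=\frac{\Gamma^H}{4\sum_{h=0}^{L-1}\Gamma^h}\tag{7}$$
in $\mathcal R$, and weight $\Pi_{L-1-H}$ in $\mathcal R'$. Now (1) and (4) give (5).

The two means differ by $\tanh(\frac14L\log\Gamma)\ge\tanh(\Lambda/2880)$. A function of the stated data takes the same value on both networks, so it misses one of the means by at least half of this. ∎

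### C. A Perturbation Bound That Uses the Degrees

For a vector $u$, write $u_{(1)}\ge\dots\ge u_{(n)}$ for its sorted entries.

**Lemma 3.** *Let $G$ be a connected graph, $\ell\ge1$ and $0\le\eta\le5$. Let $\kappa_{ij}=\kappa_{ji}>0$ be edge weights, any two of which are within a factor 3. For $j\sim i$, let $q_{ij}=\kappa_{ij}r_{ij}$, where $r_{ij}>0$ and*
$$|\log r_{ij}|\le\eta\,\frac{\min\{d_i,\ell\}}{\ell^2}.\tag{8}$$
*Suppose that $u>0$ satisfies $\sum_{j\sim i}u_jq_{ji}=u_i\sum_{j\sim i}q_{ij}$ for every $i$. Then*
$$\log\frac{u_{(1)}}{u_{(s)}}\le8000\,\eta\,\frac{s+\ell}{\ell^2},\qquad 1\le s\le n.$$

The main step bounds the total absolute current in an electrical network, a quantity studied for other purposes in [13]. That step is an analogue for currents of the fact that a connected graph of minimum degree $d$ has diameter $O(n/d)$.

*Proof.* Label the nodes so that $u_1\ge\dots\ge u_n$, and put $\beta=\eta/\ell$. The flows into and out of $\{1,\dots,s\}$ are equal, so $e^{-\beta}u_s\le e^{\beta}u_{s+1}$ for $s<n$. Hence $\log(u_1/u_s)\le2\beta s$, which proves the lemma if $\ell\le4000$.

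Assume $\ell>4000$, and fix indices $s<s'\le s+\lceil\ell\rceil$. Let $V_+=\{1,\dots,s\}$ and $V_-=\{s',\dots,n\}$. The set $V_0$ of remaining nodes has $|V_0|<\ell$.

Let $h:V\to[0,1]$ equal 1 on $V_+$ and 0 on $V_-$, and satisfy $\sum_{j\sim i}\kappa_{ij}(h_i-h_j)=0$ on $V_0$. Let $\mathcal I=\sum_{i\in V_+}\sum_{j\sim i}\kappa_{ij}(h_i-h_j)$ be the total current. If a vector $y$ has constant values $y_+$ on $V_+$ and $y_-$ on $V_-$, then
$$\sum_{\{i,j\}\in E}\kappa_{ij}(h_i-h_j)(y_i-y_j)=\sum_iy_i\sum_{j\sim i}\kappa_{ij}(h_i-h_j)=(y_+-y_-)\,\mathcal I.\tag{9}$$
Taking $y=h$ shows that $\mathcal I>0$.

*Step 1: the total current.* Put $F_i=\sum_{j\sim i}\kappa_{ij}|h_i-h_j|$. We show that
$$\sum_i\min\{d_i,\ell\}\,F_i\le194\,\ell\,\mathcal I.\tag{10}$$
On each of $V_+$ and $V_-$, the $F_i$ sum to $\mathcal I$. These two sets therefore contribute at most $2\ell\mathcal I$.

Give the nodes of $V_0$ the ranks $y_i=1,\dots,|V_0|$ in increasing order of $h$, breaking ties arbitrarily. Set $y_-=-\ell$ and $y_+=2\ell$. Then $h$ is a nondecreasing function of $y$. All terms in the first sum of (9) are nonnegative, and they add up to $3\ell\mathcal I$.

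Fix $i\in V_0$. Its neighbors lie on two sides, according to the sign of $y_j-y_i$. By harmonicity, each side contributes $F_i/2$ to $F_i$. Choose a side with $t\ge d_i/2$ neighbors and list them by increasing $|y_j-y_i|$. Call those in positions greater than $t/2$ *far*, and the others *near*.

A far neighbor in $V_0$ has $|y_j-y_i|>t/2$, because the ranks are distinct integers. A far neighbor outside $V_0$ has $|y_j-y_i|\ge\ell$. In both cases $|y_j-y_i|\ge\frac14\min\{d_i,\ell\}$.

There are at least as many far neighbors as near ones, and $|h_j-h_i|$ is at least as large for each far neighbor as for each near one. Since the edge weights are within a factor 3, the near neighbors contribute at most three times as much to $F_i$ as the far ones. The far neighbors thus contribute at least $F_i/8$, and
$$\sum_{j\sim i}\kappa_{ij}(h_i-h_j)(y_i-y_j)\ge\tfrac1{32}\min\{d_i,\ell\}\,F_i.$$
Summing over $i\in V_0$ counts each edge at most twice. So $V_0$ contributes at most $32\cdot2\cdot3\,\ell\mathcal I=192\,\ell\mathcal I$ to (10), as required.

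*Step 2: truncation.* The balance equations give
$$\sum_iu_i\sum_{j\sim i}q_{ij}(h_i-h_j)=0.$$
The inner sum is nonnegative on $V_+$ and nonpositive on $V_-$. Let $v$ equal $u_s$ on $V_+$, $u_{s'}$ on $V_-$, and $u$ on $V_0$. Replacing $u$ by $v$ can only decrease the left side.

Write $q_{ij}=\kappa_{ij}+\kappa_{ij}(r_{ij}-1)$. Since $\beta<1$, we have $|r_{ij}-1|\le2|\log r_{ij}|$. Using (9) with $y=v$, and then (8), (10) and $0<v_i\le u_s$, we obtain
$$0\ge(u_s-u_{s'})\,\mathcal I-u_s\,\frac{2\eta}{\ell^2}\cdot194\,\ell\,\mathcal I.$$
Thus $1-u_{s'}/u_s\le400\beta\le\frac12$, and so $\log(u_s/u_{s'})\le800\beta$.

Any index $s$ can be reached from 1 in at most $1+s/\ell$ steps of length at most $\lceil\ell\rceil$. Adding the bounds for these steps completes the proof. ∎

### D. A Local Formula That Matches the Lower Bound

Define
$$w_i=\frac{\mu_i}{1-P_{ii}},\qquad\hat\pi_i=\frac{w_i}{\sum_jw_j}.$$
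The weight $w_i$ depends only on the data of node $i$. Since $w_i=\sum_{j\sim i}p_{ij}\big/\sum_{j\sim i}P_{ij}$, inequality (2) gives
$$\tfrac12(1+\mu_i)\le w_i\le2(1+\mu_i).\tag{11}$$

**Theorem 4.** *For every network in $\mathcal N$ and every node $i$,*
$$e^{-C\Lambda}\le\frac{\pi_i}{\hat\pi_i}\le e^{C\Lambda}\qquad\text{and}\qquad\frac{\pi_i}{1+\mu_i}\le C\,\frac{1+\Lambda}{n(1+pd)}.\tag{12}$$
*In particular, $|\mathbb Ex^*-\hat\pi^\top x(0)|\le\min\{1,C\Lambda\}$ for all $x(0)\in[0,1]^n$.*

*Proof.* Put $\bar\tau=3+pd$ and
$$\kappa_{ij}=\frac{p_{ij}}{\bar\tau-p_{ij}},\qquad w_i'=\frac{\sum_{j\sim i}\kappa_{ij}}{1-P_{ii}},\qquad r_{ij}=\frac{w_i'P_{ij}}{\kappa_{ij}}.$$
The $\kappa_{ij}$ are symmetric and within a factor 3 of each other. For distinct neighbors $j,l$ of $i$, equation (3) gives
$$\log\frac{r_{ij}}{r_{il}}=\int_{p_{il}}^{p_{ij}}\frac{\bar\tau-\tau}{(\tau-z)(\bar\tau-z)}\,dz.$$
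Both $\tau$ and $\bar\tau$ lie in $[3,3+\mu_i]$, so $|\bar\tau-\tau|\le\mu_i$. Since $1+\mu_i\le m+3$, we have $\tau-z\ge\max\{2,m\}\ge\frac25(1+\mu_i)$. Also $\bar\tau-z\ge p\ell$, and the interval has length at most $\epsilon p$. Therefore
$$\Big|\log\frac{r_{ij}}{r_{il}}\Big|\le\frac{5\epsilon}{2\ell}\cdot\frac{\mu_i}{1+\mu_i}\le5\epsilon\,\frac{\min\{d_i,\ell\}}{\ell^2},$$
where the last step uses $\mu_i\le2pd_i$ and $1+\mu_i\ge p\ell$. For fixed $i$, the $\kappa_{ij}$-weighted average of the $r_{ij}$ is 1. Hence (8) holds with $\eta=5\epsilon$.

The vector $(\pi_i/w_i')_i$ satisfies the balance equations for $q_{ij}=w_i'P_{ij}$, so Lemma 3 applies to it. The ratios $w_i'/w_i$ lie between $1/(\bar\tau-p)$ and $1/(\bar\tau-a)$, and these are within a factor $e^{\epsilon/\ell}$. It follows that $u_i=\pi_i/w_i$ satisfies
$$\log\frac{u_{(1)}}{u_{(s)}}\le C\epsilon\,\frac{s+\ell}{\ell^2}.\tag{13}$$

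Taking $s=n\ge\ell$ shows that the ratios $\pi_i/\hat\pi_i$ are within a factor $e^{C\Lambda}$ of each other. Their $\hat\pi$-average is 1, which gives the first part of (12). The total variation distance between $\pi$ and $\hat\pi$ is then at most $1-e^{-C\Lambda}$, and (1) gives the bound on the mean.

For the second part, let $s_0=\lfloor\min\{n,\ell^2/\epsilon\}\rfloor$, with $s_0=n$ if $\epsilon=0$. Then $s_0\ge n/(2+2\Lambda)$, and (13) gives $u_{(s_0)}\ge c\,u_{(1)}$. By (11),
$$1=\sum_iu_iw_i\ge c\,s_0(1+pd)\,u_{(1)},\qquad \frac{\pi_i}{1+\mu_i}\le2u_{(1)}.$$
Together these give the claim. ∎

**Remark 5.** For admissible $n$ and initial values in $[0,1]$, Theorems 2 and 4 show that the best local formula has worst-case error $\Theta(\min\{1,\Lambda\})$. For fixed $p$ and $\epsilon>0$, this tends to zero if and only if $d/\sqrt n\to\infty$.

The outer edges make up less than a fraction $1/(32K^2)$ of the edges of $\mathcal R$. If their probabilities are reset to $p$, the result of [5] applies, and both means in Theorem 2 equal $1/2$.

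## IV. Variance and Convergence Time

We compare the fluctuations of the martingale $\pi^\top x(k)$ with the decrease of disagreement. This method is due to Frasca and Hendrickx [6], and a weighted version appears in [8]. The new input is the control of $\pi$ in (6) and (12).

Let $W$ have the law of $W_k$, and define
$$\gamma_i(x)=\operatorname{var}\big((Wx)_i\big),\qquad e_i(x)=\mathbb E\Big[\sum_jW_{ij}x_j^2-(Wx)_i^2\Big],$$
$$\Phi(x)=\sum_i\pi_ix_i^2-(\pi^\top x)^2.$$
Martingale increments are orthogonal and the rows of $W$ are independent, so
$$\operatorname{var}(x^*)=\sum_{k\ge0}\mathbb E\sum_i\pi_i^2\,\gamma_i(x(k)).\tag{14}$$
From $\pi^\top P=\pi^\top$ and Jensen's inequality,
$$\Phi(x)-\mathbb E\Phi(Wx)\ge\sum_i\pi_ie_i(x).\tag{15}$$
In Appendix II we prove
$$\gamma_i(x)\le\frac{96}{1+\mu_i}\,e_i(x),\qquad e_i(x)\ge\frac1{n^2}\sum_{j\sim i}p_{ij}(x_i-x_j)^2.\tag{16}$$

### A. Variance of the Consensus Value

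**Theorem 6.** *For every network in $\mathcal N$ and every $x(0)\in[0,1]^n$,*
$$\operatorname{var}(x^*)\le C\,\frac{1+\Lambda}{n(1+pd)}.$$
*If $n$ is admissible, there is an $x(0)\in\{0,1\}^n$ such that, on $\mathcal R$,*
$$\operatorname{var}(x^*)\ge c\,(1-p)\,\frac{1+\Lambda}{n(1+pd)}.$$

*Proof.* Insert the first bound of (16) in (14), and sum (15) over time. This gives
$$\operatorname{var}(x^*)\le96\,\Phi(x(0))\,\max_i\frac{\pi_i}{1+\mu_i}.$$
The upper bound follows from (12).

For the lower bound, let $U$ be the set of followers of large leaders. Let $x(0)$ equal 1 on exactly half of the followers of each large leader, and 0 elsewhere. We keep only the terms of (14) with $k=0$ and $i\in U$.

A node $i\in U$ has $D=8K$ neighbors, of which $4K$ or $4K-1$ hold the value 1. The empirical variance of their values is therefore at least $1/5$. Given that $i$ hears $y$ neighbors, these form a uniform sample without replacement. The conditional variance of its new value is then at least
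$$\frac15\cdot\frac{y(D-y)}{(D-1)(y+1)^2}.$$
Average over $y\sim\mathrm{Bin}(D,p)$. With $Y\sim\mathrm{Bin}(D-2,p)$, we get
$$\gamma_i(x(0))\ge\frac{Dp(1-p)}5\,\mathbb E\frac1{(Y+2)^2}\ge\frac{Dp(1-p)}{5(Dp+2)^2}\ge c\,\frac{1-p}{1+pd}.\tag{17}$$
The last step uses $8\le Dp\le12(1+pd)$.

By (2), we have $p\omega_i\ge8Kp$ on $U$, while $p\omega_i\le8Kp+3\le16Kp$ at every node. A cell has at most $10K$ nodes. By (6), each node of $U$ thus holds at least a fraction $1/(20K)$ of the weight of its cell. Using (7),
$$\sum_{i\in U}\pi_i^2\ge\frac{1}{200K}\cdot\frac{\sum_{H<L}\Gamma^{2H}}{\big(\sum_{H<L}\Gamma^H\big)^2}.$$
The last ratio is at least $1/L$ by the Cauchy–Schwarz inequality. If $\epsilon>0$, it equals
$$\frac{\Gamma-1}{\Gamma+1}\cdot\frac{\Gamma^L+1}{\Gamma^L-1},$$
which is at least $\tanh(\epsilon/(16K))$ by (4). Hence
$$\sum_{i\in U}\pi_i^2\ge c\max\Big\{\frac1{KL},\frac\epsilon{K^2}\Big\}\ge c\,\frac{1+\Lambda}n.$$
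Multiplying by (17) proves the lower bound. ∎

### B. Time to Reach Consensus

**Theorem 7.** *Every network in $\mathcal N$ has $T\le Cp^{-1}n^6e^{C\Lambda}$. If $n$ is admissible, then $\mathcal R$ has $T\ge\frac14\Gamma^{L-1}\ge\frac14e^{\Lambda/1440}$.*

*Proof.* Let $\pi_*=\min_i\pi_i$. Apply the second bound of (16), and use the Cauchy–Schwarz inequality along a path from a largest to a smallest coordinate of $x$. This gives
$$\sum_i\pi_ie_i(x)\ge\frac{p\pi_*}{n^3}\operatorname{osc}(x)^2.$$
We also have $\frac12\pi_*\operatorname{osc}(x)^2\le\Phi(x)\le\operatorname{osc}(x)^2$. Iterating (15) yields
$$\mathbb E\operatorname{osc}(x(k))^2\le\frac2{\pi_*}\,e^{-kp\pi_*/n^3}\operatorname{osc}(x(0))^2.$$
Therefore $T\le1+n^3\log(8/\pi_*)/(p\pi_*)$. By (11) and (12), $\pi_*\ge e^{-C\Lambda}/(4n^2)$. Since $\Lambda\le n$, the upper bound follows.

In $\mathcal R$, let $S$ be the union of arms 1 and 2, so that $\pi(S)=1/2$. The only edges leaving $S$ start in its two cells of height 0. The stationary flow out of $S$ therefore satisfies
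$$Q:=\sum_{i\in S,\,j\notin S}\pi_iP_{ij}\le2\Pi_0\le\tfrac12\Gamma^{-(L-1)}.$$
The flow into $S$ is also $Q$.

Take $x(0)=\mathbf 1_S$. A union bound over $k$ steps of the stationary Markov chain shows that the $\pi$-average of $P^k\mathbf 1_S$ is at least $1-2kQ$ on $S$, and at most $2kQ$ on its complement. By convexity,
$$\mathbb E\operatorname{osc}(x(k))\ge\operatorname{osc}(P^k\mathbf 1_S)\ge1-4kQ.$$
Thus $T\ge1/(8Q)\ge\frac14\Gamma^{L-1}$. Finally, use $L-1\ge L/2$ and (4). ∎

**Remark 8.** Fix $p$ and $\epsilon>0$, and let $n$ grow through admissible values. Since $(1+\Lambda)/n=1/n+\epsilon/\ell^2$, the worst-case variance does not tend to zero when $d$ is bounded. The worst-case convergence time is polynomial in $n$ if and only if $d=\Omega(\sqrt{n/\log n})$.

The proofs of Theorems 2, 4 and 7 use only the law of each row of $W$. They remain valid if the two directions of each edge fail together. The exponential slowdown of [9] therefore occurs even for i.i.d. undirected graphs with independent edges.

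## V. Other Weighting Rules

We now ask whether a different normalization would avoid these effects. A *count rule* is a function $f:\{1,2,\dots\}\to[0,1]$ with $f(1)>0$ and $tf(t)<1$ for all $t$. A node that hears $t\ge1$ neighbors gives each of them weight $f(t)$ and keeps the remaining weight for itself. A node that hears nobody keeps its value.

The same $f$ is used at all nodes of all networks. The equal-neighbor rule is $f(t)=1/(t+1)$. Almost sure consensus and (1) hold for every count rule, as in Section II. We call $f$ *geometric* if $f(t+1)=\theta f(t)$ for all $t\ge1$ and some $\theta\in[0,1)$.

**Theorem 9.** *Let $f$ be a count rule, and fix any $0<p<a<1$. There is an $\alpha=\alpha(f,p,a)>0$ for which the following hold.*

1. *If $f$ is geometric, then on every network with symmetric probabilities,*
$$\pi_i\propto\prod_{j\sim i}\frac1{1-(1-\theta)p_{ij}}.$$
*On the complete graph with all probabilities $p$, however, $T\ge e^{\alpha n}$ for all large $n$.*
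2. *If $f$ is not geometric, there are arbitrarily large twins of bounded degree, with probabilities in $\{p,a\}$ and a common $x(0)\in\{0,1\}^n$, whose mean consensus values are at most $e^{-\alpha n}$ and at least $1-e^{-\alpha n}$, respectively. Both have $T\ge\frac14e^{\alpha n}$.*

*Proof.* If $f$ is geometric, independence gives
$$P_{ij}=f(1)\,p_{ij}\prod_{l\sim i,\ l\ne j}\big(1-(1-\theta)p_{il}\big).$$
With the stated weights, $\pi_iP_{ij}$ is a constant multiple of $p_{ij}/(1-(1-\theta)p_{ij})$. This is symmetric in $i$ and $j$, so detailed balance holds.

On the complete graph, $1-P_{ii}\le\delta:=n(1-(1-\theta)p)^{n-2}$. If $x(0)$ is the indicator of one node, then $\operatorname{osc}(P^kx(0))\ge1-2k\delta$. Hence $T\ge1/(4\delta)$, which proves the first statement.

For a general $f$ and $t\ge0$, let $Y_t\sim\mathrm{Bin}(t,p)$ and put
$$\theta_t=\frac{\mathbb Ef(Y_t+2)}{\mathbb Ef(Y_t+1)}.$$
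At a leader with $t$ followers, the ratio defined in Section III-B is now
$$R_t=\frac{a\,(1-p+p\theta_t)}{p\,(1-a+a\theta_t)},$$
a strictly decreasing function of $\theta_t$.

Suppose that $R_t=R_0$ for all $t$. Then $\mathbb E[f(Y_t+2)-\theta_0f(Y_t+1)]=0$ for all $t$. Since $Y_t\le t$ and $\Pr(Y_t=t)>0$, induction gives $f(t+2)=\theta_0f(t+1)$ for all $t\ge0$. The condition $tf(t)<1$ forces $\theta_0<1$, so $f$ is geometric.

A rule that is not geometric therefore has $R_t\ne R_0$ for some $t$. Build $\mathcal R$ and $\mathcal R'$ from leaders with $0$ and $t$ followers, giving the role of the small leader to the one with the larger ratio. Then $n=4L(t+2)$, the degrees are at most $t+2$, and $\Gamma>1$ does not depend on $L$.

The twin property, formula (6), the equalities in (5), and the bound $T\ge\frac14\Gamma^{L-1}$ do not depend on the clique sizes or on $f$. Their proofs use only that the entry of $P$ on an edge is determined by the role of the listening node and by whether the edge is inner or outer. The second statement follows with $\alpha=\log\Gamma/(8t+16)$. ∎

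The restriction to count rules is necessary. If the nodes know a common bound $\Delta$ on the degrees, they can give each message weight $1/(\Delta+1)$ and keep the remainder, in the manner of the balanced compensation of [14]. The matrix $P$ is then symmetric.

## VI. A Numerical Example

The effect already occurs at maximum degree 3. Take the equal-neighbor rule with $p=1/2$ and $a=3/4$. Give each small leader no followers and each large leader one follower. Direct calculation gives the following entries of $P$.

| Listening node | Inner edge | Outer edge | Ratio |
|---|---|---|---|
| Small leader | $3/16$ | $5/16$ | $5/3$ |
| Large leader | $31/192$ | $17/64$ | $51/31$ |

Thus $\Gamma=155/153$. For $L=1000$, the twins have $12{,}000$ nodes. With the initial condition of Theorem 2, their mean consensus values are
$$\frac{\Gamma^{500}}{1+\Gamma^{500}}\approx0.9985\qquad\text{and}\qquad\frac1{1+\Gamma^{500}}\approx0.0015.$$
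The two networks have the same initial values, node data and eigenvalues, and the initial average is $1/2$.

## VII. Conclusions and Future Work

The local formula of [5] is exact when link probabilities depend only on the receiver. For symmetric probabilities within a factor 2 of each other, and for admissible $n$, we have shown that the best local replacement has worst-case error of order $\min\{1,\Lambda\}$. Knowledge of the eigenvalues does not improve this order. The same parameter controls the worst-case variance and convergence time.

We have not optimized the constants, and the sharp constant in the exponent of (12) is open. It would also be useful to know the typical error on a given graph when the link probabilities are themselves drawn at random.

## Appendix I: Entries of $\mathbb EW_k$

Let $Y$ be a sum of independent Bernoulli variables with parameters $b_\nu\in[0,1]$, and let $m=\mathbb EY$. Put
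$$g(z)=\mathbb E(1-z)^{Y+1}=(1-z)\prod_\nu(1-b_\nu z),\qquad0\le z\le1.$$
Logarithmic differentiation gives
$$-g'(z)\ge(m+1)g(z),\qquad g(z)\le e^{-(m+1)z}.\tag{18}$$
Define
$$A=\mathbb E\frac1{Y+2}=\int_0^1g(z)\,dz,\qquad B=\mathbb E\frac1{(Y+2)(Y+3)}=\int_0^1zg(z)\,dz.$$
Jensen's inequality and (18) give $1/(m+2)\le A\le1/(m+1)$. If $Y$ counts the neighbors other than $j$ heard by $i$, then $P_{ij}=p_{ij}A$. This proves (2).

Now let $Y$ count the neighbors other than $j$ and $l$ heard by $i$. Conditioning on the remaining link gives
$$P_{ij}=p_{ij}(A-p_{il}B),\qquad P_{il}=p_{il}(A-p_{ij}B).$$
This is the identity in (3), with $\tau=A/B$.

Clearly $\tau\ge3$. Integration by parts and (18) give $A=\int_0^1z(-g'(z))\,dz\ge(m+1)B$. Finally, $1/(Y+2)$ and $1/(Y+3)$ are both decreasing in $Y$, so their covariance is nonnegative. Hence $B\ge A\,\mathbb E[1/(Y+3)]\ge A/(m+3)$. This completes the proof of Lemma 1.

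## Appendix II: Variance of One Update

Let $J$ consist of $i$ and the neighbors it hears. Put $N=|J|$, and let $\bar x_J$ be the average of $x$ over $J$. Then $(Wx)_i=\bar x_J$ and
$$e_i(x)=\mathbb E\Big[\frac1N\sum_{j\in J}(x_j-\bar x_J)^2\Big]=\mathbb E\Big[\frac1{N^2}\sum_{\{j,l\}\subseteq J}(x_j-x_l)^2\Big].\tag{19}$$
Keeping only the pairs that contain $i$, and using $N\le n$, gives the second bound of (16).

The Efron–Stein inequality [15, Theorem 3.1] states that the variance of a square-integrable function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others. For $j\in J\setminus\{i\}$, we have $\bar x_J-\bar x_{J\setminus\{j\}}=(x_j-\bar x_J)/(N-1)$. Applying the inequality to the incoming links of $i$, and using $p_{ij}(1-p_{ij})\le p_{ij}$, gives
$$\gamma_i(x)\le\mathbb E\sum_{j\in J\setminus\{i\}}\frac{(x_j-\bar x_J)^2}{(N-1)^2}\le4\,\mathbb E\Big[\frac1{N^3}\sum_{\{j,l\}\subseteq J}(x_j-x_l)^2\Big].\tag{20}$$

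Condition on a given pair $\{j,l\}$ being contained in $J$. Then $N=Y+2$, with $Y$ as in Appendix I and $m+1\ge\max\{1,\mu_i\}$. If $i\notin\{j,l\}$, one of the Bernoulli parameters equals 1. Under this conditioning, (18) gives
$$\mathbb EN^{-3}\le\mathbb E\frac3{N(N+1)(N+2)}=\frac32\int_0^1z^2g(z)\,dz\le\frac3{(m+1)^3}.$$
Jensen's inequality gives $\mathbb EN^{-2}\ge1/(4(m+1)^2)$. Therefore
$$\mathbb EN^{-3}\le\frac{12}{m+1}\,\mathbb EN^{-2}\le\frac{24}{1+\mu_i}\,\mathbb EN^{-2}.$$
Comparing (19) and (20) pair by pair proves the first bound of (16).
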